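# Optimal Vicinal Functions for the Vicinal Risk Minimization Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicinal risk minimization (VRM) trains on synthetic points generated from the sample. Its classical justification is that a well-chosen vicinal function can replace capacity control. We determine how many samples this requires when each synthetic point is generated from $m$ real ones. The case $m=1$ is Vapnik's, and $m=2$ includes mixup.

For Gaussian data with unknown mean in dimension $K$, and for $2\le m\le\sqrt K$, the best generalization gap over all bounded losses falls from near one to near zero at
$$N=m^2(1-1/m)^{-K/(2m)}\,e^{O(\sqrt K/m)}.$$
The lower bound holds for every vicinal function, and a noisy form of mixup attains it. With polynomially many samples, about $\sqrt{K/\log K}$ points must therefore be mixed. For product distributions on a finite alphabet, we find the exact exponent and show that coordinatewise mixing is optimal. Finally, for bounded densities and function classes of bounded Gaussian complexity, the worst-case error of the best VRM is of order $(m+\log\log N)^{-1/2}$, although $N^{-1/2}$ is statistically attainable.

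**Keywords:** vicinal risk minimization, generalization bound, mixup, sample complexity, smoothed empirical process

## 1. Introduction

Let $\mathcal Z$ be a standard Borel space of data points, for example input–output pairs in $\mathbb R^K$, and let $\mathcal F$ be a class of loss functions on $\mathcal Z$. A learner seeks $f\in\mathcal F$ with small expected risk
$$\mathrm Rf:=\int f\,d\mathrm P .$$
It knows that $\mathrm P$ belongs to a model $\mathcal P$, and it observes an i.i.d. sample $\mathbf Z=(z_1,\dots,z_N)$ from $\mathrm P$. Empirical risk minimization (ERM) substitutes the empirical distribution for $\mathrm P$. It can fail when $\mathcal F$ is rich enough to fit the sample.

### 1.1 Vicinal Risk Minimization of Order $m$

The VRM principle (Vapnik, 1999; Chapelle et al., 2001) minimizes $\mathrm R_\nu f:=\int f\,d\mathrm P_\nu$, where $\mathrm P_\nu$ is a distribution of synthetic points. We classify these distributions by the number of real points behind each synthetic one. For $I\subset[N]:=\{1,\dots,N\}$, write $z_I=(z_i)_{i\in I}$. Throughout, $1\le m\le N$.

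**Definition 1 (Order).** A *vicinal function of order $m$* is a Markov kernel $\mathrm V(\cdot\,|\,z_1,\dots,z_m)$ that is symmetric in its arguments. Its vicinal distribution is
$$\mathrm P_\nu:=\binom Nm^{-1}\sum_{|I|=m}\mathrm V(\cdot\,|\,z_I).\tag{1}$$
A *selective* vicinal distribution of order $m$ has the more general form
$$\mathrm P_\nu:=\sum_{\ell=1}^{N^m}\alpha_\ell(\mathbf Z)\,\mathrm V_\ell(\cdot\,|\,z_{I_\ell}).\tag{2}$$
Here the kernels $\mathrm V_\ell$ and the $m$-element sets $I_\ell$ are fixed, and the probability weights $\alpha_\ell$ may depend on the whole sample.

The kernels may be designed with full knowledge of $N$, $\mathcal P$ and $\mathcal F$. By averaging over subsets, a distribution (1) of order $m$ also has every larger order up to $N$.

Uniform and Gaussian vicinities of fixed size have order one, as do random transformations of a single example. Mixup (H. Zhang et al., 2018) and CutMix (Yun et al., 2019) on distinct pairs have order two. The form (2) also covers nearest-neighbor radii and SMOTE (Chawla et al., 2002).

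### 1.2 Generalization Bounds for VRM

C. Zhang, Hsieh and Tao (2018) bound the generalization gap $\sup_{f\in\mathcal F}\{\mathrm Rf-\mathrm R_\nu f\}$ by a covering number and a bias term. Their discussion follows an argument of Vapnik and of Chapelle et al.: if $\mathrm P_\nu$ is close to $\mathrm P$, then VRM generalizes even when $\mathcal F$ is large. They also offer this as an explanation of mixup. A bound that grows with the covering number does not show when this argument applies, or which vicinal function is best.

If $\mathcal F$ contains all measurable functions with values in $[0,1]$, the gap is the total variation distance $\mathrm{TV}(\mathrm P,\mathrm P_\nu)$. The best guarantee without capacity control is therefore
$$\Gamma_m(N):=\inf_{\mathrm V\text{ of order }m}\ \sup_{\mathrm P\in\mathcal P}\ \mathbb E\,\mathrm{TV}(\mathrm P,\mathrm P_\nu).\tag{3}$$
Particular kernels have been analyzed before, such as the Gaussian kernel by Goldfeld et al. (2020). Our subject is the infimum over all kernels.

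A weaker form of Vapnik's argument concerns classes that are small in $L^2(\mathrm P)$ but can still fit the sample. Radulović and Wegkamp (2000) and Giné and Nickl (2008) found pregaussian classes that are not Donsker, on which smoothing restores the central limit theorem under smoothness assumptions. Mendelson and Zinn (2006) treated all pregaussian classes by modifying the functions instead. We ask whether a vicinal function can always do the same.

### 1.3 Overview of Main Results

Our main result, Theorem 7, locates the transition of (3) for the model $\{\mathcal N(\theta,I_K):\theta\in\mathbb R^K\}$.

| Order | Necessary and sufficient sample size | Attained by |
|---|---|---|
| $m=1$ | $K^{K/4}e^{O(K)}$ | a Gaussian vicinity |
| $m=2$ | $2^{K/4}e^{O(\sqrt K)}$ | noisy mixup |
| $2\le m\le\sqrt K$ | $m^2(1-1/m)^{-K/(2m)}e^{O(\sqrt K/m)}$ | noisy mixup of $m$ points |
| $\sqrt K\le m\le N$ | $\Theta(K)$ | noisy mixup of $\lfloor\sqrt K\rfloor$ points |

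Theorem 9 shows that a lower bound exponential in $K/m^2$ survives any selection of the points to be mixed. Theorem 10 gives the exact exponent for product models on finite alphabets. Theorem 11 answers the question about pregaussian classes in the negative and finds the sharp rate $(m+\log\log N)^{-1/2}$ under bounded Gaussian complexity.

Several ingredients come from earlier work.

- Our general criterion, Theorem 5, is a soft-covering bound. For $m=1$ it is essentially known (Han and Verdú, 1993; Hayashi, 2006; Cuff, 2013). Conditions indexed by subsets occur in Steinberg's (1998) work on multiple-access channels.
- Ghazi et al. (2023) use a noisy barycenter to draw a private Gaussian sample from about $\sqrt K$ points. The same scale appears in fingerprinting (Bun et al., 2014; Dwork et al., 2015), whose correlation argument we adapt.
- We use a thresholded sum, as in sparse detection (Donoho and Jin, 2004), and a second-moment identity for spiked covariances (see Perry et al., 2018).
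- The viewpoint of Section 2 is related to sample amplification (Axelrod et al., 2020). Theorem 11 is in the tradition of lower bounds for linear estimators (Donoho and Johnstone, 1998).

To our knowledge, the optimal thresholds and the rate in Theorem 11 are new.

Section 2 compares synthetic points with ghost samples, and Section 3 gives the general criterion. Section 4 states the main results, and Section 5 concludes. Appendix A collects inequalities, and Appendix B contains the proofs.

## 2. Vicinal Samples and Ghost Samples

**Definition 2 (Vicinal Sample).** Choose a uniform $m$-element set $I\subset[N]$ and draw $z^*$ from $\mathrm V(\cdot\,|\,z_I)$. We call $z^*$ a *vicinal sample* and the points $z_I$ its *parents*. We write $\mathrm Q:=\mathbb E\,\mathrm P_\nu$ for the law of $z^*$. A *ghost sample* $z'$ has law $\mathrm P$ and is independent of $\mathbf Z$.

**Lemma 3.** *For every fixed distribution $\mathrm P'$,*
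$$\mathbb E\,\mathrm{TV}(\mathrm P',\mathrm P_\nu)=\mathrm{TV}\big(\mathrm{Law}(\mathbf Z,z^*),\ \mathrm P^N\otimes\mathrm P'\big).$$

**Proof:** The two joint laws have the same first marginal. Their conditional laws given $\mathbf Z$ are $\mathrm P_\nu$ and $\mathrm P'$. Take jointly measurable densities with respect to $\mathrm P_\nu+\mathrm P'$ and integrate their absolute difference. ∎

Thus VRM generalizes for all bounded losses exactly when an observer who knows the training sample cannot distinguish $z^*$ from $z'$. In particular, every set $A$ that depends measurably on $\mathbf Z$, and possibly on $\mathrm P$, satisfies
$$\mathbb E\,\mathrm{TV}(\mathrm P,\mathrm P_\nu)\ge\mathbb P\{z^*\in A\}-\mathbb P\{z'\in A\}.\tag{4}$$

## 3. Critical Sample Size of a Vicinal Function

The gap depends on how much $z^*$ reveals about subsets of its parents.

**Definition 4 (Critical Size).** Let $\rho$ be a law of $(z_1,\dots,z_m,z^*)$ that is symmetric in the first $m$ variables and has last marginal $\mathrm Q$. For nonempty $J\subset[m]$, let $L_J$ be the likelihood ratio of the law of $(z_J,z^*)$ to $\mathrm P^{|J|}\otimes\mathrm Q$, with value $+\infty$ on the singular part. The *critical size* is the random variable
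$$\Lambda:=\max_{\emptyset\ne J\subset[m]}L_J^{1/|J|}.$$

**Theorem 5.** *Let $\mathrm P$ be any distribution and $\mathrm V$ any vicinal function of order $m$. Let $\rho$ be the joint law of the parents and the vicinal sample. For every $t>0$,*
$$\rho\{\Lambda>t\}-\big(e^{N/t}-1\big)\ \le\ \mathbb E\,\mathrm{TV}(\mathrm Q,\mathrm P_\nu)\ \le\ \rho\{\Lambda>t\}+\tfrac12\sqrt{e^{m^2t/N}-1}.$$

Write $b=\mathrm{TV}(\mathrm P,\mathrm Q)$ and $v=\mathbb E\,\mathrm{TV}(\mathrm Q,\mathrm P_\nu)$. Convexity and the triangle inequality place the expected gap between $(b+v)/3$ and $b+v$. A vicinal function therefore succeeds if its bias is small and $N$ is much larger than $m^2\Lambda$ with high probability. It fails if its bias is large or $N$ is typically much smaller than $\Lambda$. The criterion involves only $m+1$ points.

## 4. Main Results

### 4.1 Optimal Vicinal Functions for Gaussian Data

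In this subsection, $\mathcal P=\{\mathcal N(\theta,I_K):\theta\in\mathbb R^K\}$. The lower bounds also hold for every model that contains this one.

**Definition 6 (Transverse Mixup).** Let $2\le m\le\sqrt K$ and $\kappa:=\sqrt K/m$. Given the parents, let $\bar z$ be their mean and put $u_i=z_i-\bar z$. Draw a unit vector $\omega$ with density on the sphere proportional to
$$\exp\Big(-\frac{\kappa^2-1}{2}\sum_{i=1}^m\langle u_i,\omega\rangle^2\Big).$$
Independently draw $R\ge0$ with $R^2\sim\chi^2_K$, and return
$$z^*=\bar z+\sqrt{1-1/m}\;R\,\omega .$$

This is equal-weight mixup followed by noise that tends to be perpendicular to the simplex of the parents. It has no bias. Indeed, $\bar z$ is independent of $(u_i)$, and the marginal law of $\omega$ is uniform by rotation invariance. The noise is thus $\mathcal N(0,(1-1/m)I_K)$ and independent of $\bar z$, so $\mathrm Q=\mathrm P$.

**Theorem 7.** *Define*
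$$(N_m,s_m):=\begin{cases}\big(K^{K/4},\ K\big),&m=1,\\[2pt] \big(m^2(1-1/m)^{-K/(2m)},\ \sqrt K/m\big),&2\le m\le\sqrt K,\\[2pt] (K,\ 1),&m>\sqrt K.\end{cases}$$
*For every $\varepsilon\in(0,1/2)$ there is a constant $C_\varepsilon$ such that, for all $K\ge C_\varepsilon$ and $1\le m\le N$,*
$$N\ge N_me^{C_\varepsilon s_m}\ \Longrightarrow\ \Gamma_m(N)\le\varepsilon,$$
$$N\le N_me^{-C_\varepsilon s_m}\ \Longrightarrow\ \Gamma_m(N)\ge1-\varepsilon .$$
*The upper bound is attained by a Gaussian vicinity for $m=1$, and by transverse mixup of $\min\{m,\lfloor\sqrt K\rfloor\}$ points for $m\ge2$.*

The infimum in (3) imposes no linearity, locality or invariance. Averaging the parents is nevertheless optimal, up to the stated error term. Two parents reduce the sample size from superexponential to exponential, and $\sqrt K$ parents match unrestricted estimators up to a constant factor.

**Corollary 8.** *Fix $a>1$ and $\delta\in(0,1)$. Let $N=\lceil K^a\rceil$ and*
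$$m_*=\sqrt{\frac{K}{2(a-1)\log K}} .$$
*As $K\to\infty$, we have $\Gamma_m(N)\to1$ for $m\le(1-\delta)m_*$, and $\Gamma_m(N)\to0$ for $m\ge(1+\delta)m_*$.*

One might hope to do much better by choosing the parents carefully. The next theorem limits that gain.

**Theorem 9.** *There are absolute constants $c,C>0$ such that every selective vicinal distribution of order $m$ satisfies*
$$\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathrm{TV}(\mathrm P,\mathrm P_\nu)\ge1-CN^me^{-cK/m}.$$

In particular, no pairwise scheme of the form (2) approximates all of these distributions from a subexponential number of samples.

### 4.2 Optimal Vicinal Functions for Discrete Data

Let $\mathcal A$ be a finite alphabet and $\Theta$ a nonempty compact set of distributions on it. Consider the model
$$\mathcal P=\{p_1\otimes\dots\otimes p_K:p_k\in\Theta\}.$$
Call a kernel $W$ from $\mathcal A^m$ to $\mathcal A$ *unbiased* if it maps $p^m$ to $p$ for every $p\in\Theta$. Let $\mathsf I(p,W)$ be the mutual information between an input of law $p^m$ and its output. Set
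$$E_m:=\frac1m\ \min_{W\text{ unbiased}}\ \max_{p\in\Theta}\ \mathsf I(p,W).$$

**Theorem 10.** *Fix $m$, $\Theta$ and $\delta>0$, and let $K\to\infty$. Then $\Gamma_m(N)\to0$ if $N\ge e^{K(E_m+\delta)}$, and $\Gamma_m(N)\to1$ if $N\le e^{K(E_m-\delta)}$. The upper bound is attained by applying a symmetric minimizing kernel independently to each coordinate.*

Suppose that $\Theta$ contains all distributions on $\mathcal A$. Unbiasedness is then a polynomial identity in $p$. Comparing coefficients shows that the only symmetric unbiased kernel copies a uniformly chosen input.

An optimal vicinal function therefore takes each coordinate from a random parent. This is uniform crossover (Syswerda, 1989), a coordinatewise version of CutMix. If $H$ denotes entropy and $\hat p_m$ the empirical law of $m$ draws from $p$, then
$$E_m=\frac1m\max_p\big\{H(p)-\mathbb EH(\hat p_m)\big\}.$$
For binary data, the threshold is $2^{K+o(K)}$ with one parent and $2^{K/4+o(K)}$ with two.

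### 4.3 Function Classes of Bounded Gaussian Complexity

We now restrict the function class and allow a nonparametric model. Fix a known distribution $\mathrm P_0$, and let $\mathcal P=\{\mathrm P:\mathrm P\le2\mathrm P_0\}$. Let $G$ be the centered Gaussian process with covariance $\mathbb E\,G(f)G(h)=\int fh\,d\mathrm P_0$. Call a countable class $\mathcal F$ *admissible* if
$$\sup_{f\in\mathcal F}\|f\|_\infty\le1\qquad\text{and}\qquad\mathbb E\sup_{f\in\mathcal F}|G(f)|\le1 .$$

**Theorem 11.** *There are absolute constants $c,C>0$ with the following properties. Let $N\ge3$, $1\le m\le N$ and*
$$\epsilon:=(m+\log\log N)^{-1/2}.$$

*(i) For every $\mathrm P_0$ and every admissible $\mathcal F$, some vicinal function of order $m$ satisfies*
$$\sup_{\mathrm P\in\mathcal P}\mathbb E\sup_{f\in\mathcal F}|\mathrm Rf-\mathrm R_\nu f|\le C\epsilon .$$

*(ii) There are a distribution $\mathrm P_0$ and an admissible class $\mathcal F_*$, independent of $m$ and $N$, for which this rate cannot be improved. For every vicinal function of order $m$ there is $\mathrm P\in\mathcal P$ such that, with probability at least $1/2$, every $f\in\mathcal F_*$ satisfies*
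$$\mathrm R_\nu f\le\inf_{h\in\mathcal F_*}\mathrm R_\nu h+c\epsilon\quad\Longrightarrow\quad\mathrm Rf\ge\inf_{h\in\mathcal F_*}\mathrm Rh+4c\epsilon .$$

*(iii) Statement (ii) holds for selective vicinal distributions with $\epsilon$ replaced by $(m\log N)^{-1/2}$.*

Parts (i) and (ii) determine the worst-case order of both the two-sided gap and the excess risk of VRM. Taking $m=N$ shows that $O(\xi^{-2})$ samples suffice for accuracy $\xi$. That endpoint follows the approach of Mendelson and Zinn (2006); see also Bartl and Mendelson (2025). At any fixed order, the same accuracy on $\mathcal F_*$ requires $\exp(\exp(\Omega(\xi^{-2})))$ samples.

**Remark 12.** The proof also gives a pregaussian class, meaning that $G$ has bounded and uniformly continuous paths on it, with the lower bound $c/(m+\log\log N)$. Hence, for bounded densities, pregaussianity does not imply a root-$N$ rate for any sequence of Markov smoothing kernels, even one designed for the class.

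## 5. Conclusion

We have determined what it costs for a vicinal function to replace capacity control in three settings. For Gaussian data, noisy mixup is optimal among all vicinal functions of the same order. For general product data on a finite alphabet, coordinatewise mixing has the optimal exponent. For classes of bounded Gaussian complexity, VRM of order $m$ has a worst-case effective sample size of $m+\log\log N$.

Theorems 7, 9 and 10 concern the uniform gap, so they do not prevent a particular classifier trained with mixup from predicting well. They show that, in high dimension, closeness of $\mathrm P_\nu$ to $\mathrm P$ in total variation cannot be a general explanation of such success. Our upper bounds use knowledge of the model. We have not determined the exact exponent for selective schemes, or the threshold when the covariance is also unknown.

## Appendix A. Useful Inequalities

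### A.1 An Overlap Inequality

Let $\rho$ be as in Definition 4. Its first $m$ variables need not have law $\mathrm P^m$. Define a law $\rho_N$ on $\mathcal Z^N\times\mathcal Z$ by choosing a uniform $m$-element set $I$, drawing $(z_I,z^*)$ from $\rho$, and drawing the other points independently from $\mathrm P$.

**Lemma 13.** *For every event $\mathcal E$ that is symmetric in the first $m$ variables,*
$$\mathrm{TV}(\rho_N,\mathrm P^N\otimes\mathrm Q)\le\rho(\mathcal E^c)+\frac12\Big(\int_{\mathcal E}\sum_{\emptyset\ne J\subset[m]}(m/N)^{|J|}L_J\,d\rho\Big)^{1/2}.$$

**Proof:** We may assume that the integral is finite. The restriction of $\rho$ to $\mathcal E$ then has a square-integrable density $h$ with respect to $\mathrm P^m\otimes\mathrm Q$.

Write $\mathbb E_0$ for expectation under $\mathrm P^N\otimes\mathrm Q$, and put $h_J=\mathbb E_0[h\,|\,z_J,z^*]$. Then $h_J\le L_J$ for nonempty $J$, while $h_\emptyset\le1$ and $\mathbb E_0h_\emptyset=\rho(\mathcal E)$.

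Let $\bar h$ be the average of $h(z_I,z^*)$ over all $I$. The measure $\rho_N$ dominates $\bar h\cdot(\mathrm P^N\otimes\mathrm Q)$, and $\mathbb E_0[\bar h\,|\,z^*]=h_\emptyset$. Hence
$$\mathrm{TV}(\rho_N,\mathrm P^N\otimes\mathrm Q)\le\mathbb E_0(1-\bar h)_+\le\rho(\mathcal E^c)+\tfrac12\mathbb E_0|\bar h-h_\emptyset| .$$

Expand $\mathbb E_0(\bar h-h_\emptyset)^2$ as an average over pairs $I,I'$, and take $I=[m]$ by symmetry. Disjoint pairs contribute zero. A pair with $I\cap I'=J\neq\emptyset$ contributes at most
$$\mathbb E_0[h\,h_J]\le\int_{\mathcal E}L_J\,d\rho .$$
Such pairs have probability at most $\mathbb P\{J\subset I'\}\le(m/N)^{|J|}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Gaussian Inequalities

The next lemma says that a vicinal function cannot compensate for the error in the mean of its parents.

**Lemma 14.** *For all $K$, $m$ and $\eta>0$, there is a prior on $\theta$ with the following property. Draw $m$ parents from $\mathcal N(\theta,I_K)$, and generate $z^*$ from them by any kernel. Put $w=z^*-\bar z$ and $\bar y=\bar z-\theta$. Then*
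$$\mathrm{TV}\big(\mathrm{Law}(w,\bar y),\ \mathrm{Law}(w)\otimes\mathcal N(0,I_K/m)\big)\le\eta .$$

**Proof:** Take $\theta\sim\mathcal N(0,\tau^2I_K)$, and let $\beta=1/(1+m\tau^2)$. Given the parents, $z^*$ is independent of $\theta$. The conditional law of $\bar y$ given the parents and $z^*$ is therefore $\mathcal N(\beta\bar z,(1-\beta)I_K/m)$. As $\tau\to\infty$, we have $\beta\to0$ and $\mathbb E|\beta\bar z|^2=\beta K/m\to0$. The expected distance of this conditional law from $\mathcal N(0,I_K/m)$ thus tends to zero, and it does not depend on the kernel. ∎

We also use two published facts. Both hold for every admissible class, with an absolute constant $C_0$.

- **Sudakov's inequality** (see Ledoux and Talagrand, 1991). For each $\eta>0$, the class $\mathcal F$ contains an $\eta$-net in $L^2(\mathrm P_0)$ with at most $e^{C_0/\eta^2}$ elements.
- **Talagrand's convex hull theorem** (Talagrand, 1987). There are functions $g_1,g_2,\dots$ with $\|g_i\|_{L^2(\mathrm P_0)}\le C_0/\sqrt{\log(i+1)}$ whose closed symmetric convex hull contains $\mathcal F$.

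## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 5

For the upper bound, apply Lemmas 3 and 13 with $\mathcal E=\{\Lambda\le t\}$. On this event, the sum in Lemma 13 is at most $(1+mt/N)^m-1\le e^{m^2t/N}-1$.

For the lower bound, evaluate the likelihood ratios on all subsets of the sample. Consider the event that some $J\subset[N]$ with $1\le|J|\le m$ has $L_J>t^{|J|}$. Under $\mathrm{Law}(\mathbf Z,z^*)$, its probability is at least $\rho\{\Lambda>t\}$. Under $\mathrm P^N\otimes\mathrm Q$, Markov's inequality bounds its probability by
$$\sum_{j\ge1}\binom Njt^{-j}\le e^{N/t}-1 .$$
Now apply Lemma 3. ∎

### B.2 Proof of Theorem 7: Upper Bounds

The kernels commute with translations, so we take $\theta=0$. Constants may depend on $\varepsilon$, and $K$ is large.

**The case $2\le m\le\sqrt K$.** Put $\Delta=-\frac K{2m}\log(1-1/m)$. Then $N_m=m^2e^\Delta$, and
$$\frac{\kappa^2}2\le\Delta\le\frac{\kappa^2}2\Big(1+\frac1m\Big).\tag{5}$$
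Let $\rho$ be the joint law of the parents and $z^*$ under transverse mixup, and write $w=z^*-\bar z$.

*Step 1: an auxiliary law.* Define $\tilde\rho$ by drawing $\omega$ first, uniformly on the sphere. Given $\omega$, draw independent centered Gaussian vectors $g_1,\dots,g_m$ with variance $\kappa^{-2}$ along $\omega$ and variance one in the perpendicular directions. Put $u_i=g_i-\bar g$. Independently draw $\bar z\sim\mathcal N(0,I_K/m)$ and $R$. Set $z_i=\bar z+u_i$, and define $z^*$ by the formula in Definition 6. Under $\tilde\rho$, the law of $z^*$ is again $\mathrm P$.

After an orthogonal change of variables, $u=(u_i)$ consists of $m-1$ independent Gaussian vectors. Its conditional density given $\omega$, relative to its law under $\rho$, is
$$\kappa^{m-1}\exp\Big(-\frac{\kappa^2-1}2\sum_i\langle u_i,\omega\rangle^2\Big).$$
By Bayes' rule, the conditional law of $z^*$ given the parents is the same under $\rho$ and $\tilde\rho$. So $\mathrm{TV}(\rho,\tilde\rho)$ equals the distance between the two laws of $u$.

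Let $\omega'$ be an independent copy of $\omega$. Gaussian integration shows that the likelihood ratio of these two laws has second moment
$$\mathbb E\big(1-(1-\kappa^{-2})^2\langle\omega,\omega'\rangle^2\big)^{-(m-1)/2}\le\frac{\mathrm B\big(\frac12,\frac{K-m}2\big)}{\mathrm B\big(\frac12,\frac{K-1}2\big)} .$$
Here $\mathrm B$ is the beta function, and we used $\langle\omega,\omega'\rangle^2\sim\mathrm{Beta}(\frac12,\frac{K-1}2)$. The right side tends to one uniformly for $m\le\sqrt K$. Hence $\mathrm{TV}(\rho,\tilde\rho)\to0$ uniformly. Since $\mathrm{TV}(\rho_N,\tilde\rho_N)\le\mathrm{TV}(\rho,\tilde\rho)$, it suffices to apply Lemma 13 to $\tilde\rho$.

*Step 2: likelihood ratios.* Let $\rho^\circ$ be constructed like $\tilde\rho$, but with variance one along $\omega$. Fix $J\subset[m]$ with $|J|=j\ge1$.

Given $(\bar z,R,\omega)$, the law of $u_J$ under $\tilde\rho$ is obtained from its law under $\rho^\circ$ by dividing at most $j$ independent Gaussian coordinates by $\kappa\ge1$. Its relative density is at most $\kappa^j$. This bound passes to marginals, so the likelihood ratios of $\tilde\rho$ and $\rho^\circ$ satisfy
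$$\tilde L_J\le\kappa^jL^\circ_J .$$

Put $r=j/m^2\le1/2$ and $S=\sum_{i\in J}z_i$. Under $\rho^\circ$, the parents are independent standard Gaussians, and $z^*$ given $z_J$ has law $\mathcal N(S/m,(1-r)I_K)$. Therefore
$$\log L_J^\circ=-\frac K2\log(1-r)+\frac{D_J}{2(1-r)},\tag{6}$$
where
$$D_J=\frac2m\sum_{i\in J}\Big(\langle z^*,z_i\rangle-\frac Km\Big)-r\big(|z^*|^2-K\big)-\frac{|S|^2-jK}{m^2}.$$
By convexity in $j$, the first term of (6) is at most $j\Delta$.

*Step 3: a typical event.* Write $\langle z^*,z_i\rangle-K/m=\langle w,u_i\rangle+\zeta_i$, where
$$\zeta_i=\langle\bar z,u_i\rangle+\langle w,\bar z\rangle+|\bar z|^2-K/m .$$
Let $M$ be the Gram matrix of the parents. Let $\mathcal E$ be the event on which
$$|z^*|^2\ge K-C\sqrt K,\qquad|w|\le2\sqrt K,\qquad\max_i|\zeta_i|\le C\sqrt K,$$
$$\|M-KI_m\|_F\le Cm\sqrt K,\qquad\sum_{i=1}^me^{4\kappa|\langle\omega,u_i\rangle|}\le Cm .$$
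This event is determined by the parents and $z^*$, and it is symmetric in the parents.

Under $\tilde\rho$, the vectors $z^*$ and $w$ are Gaussian, and $\mathbb E\zeta_i^2\le9K/m$. Each $\kappa\langle\omega,u_i\rangle$ is centered Gaussian with variance at most one. Under $\rho$, we have $\mathbb E\|M-KI_m\|_F^2=m(m+1)K$. Markov's and Chebyshev's inequalities, together with Step 1, give $\tilde\rho(\mathcal E^c)\le\varepsilon/3$ for large $C$ and $K$.

*Step 4: summation.* On $\mathcal E$, we have $\big||S|^2-jK\big|\le jCm\sqrt K$. It follows that
$$D_J\le\sum_{i\in J}\big(4\kappa|\langle\omega,u_i\rangle|+4C\kappa\big).$$
Since $2(1-r)\ge1$, Step 2 gives, on $\mathcal E$,
$$\sum_{J\ne\emptyset}\Big(\frac mN\Big)^{|J|}\tilde L_J\le\prod_{i=1}^m\Big(1+\frac mN\,\kappa\, e^{\Delta+4C\kappa+4\kappa|\langle\omega,u_i\rangle|}\Big)-1\le\exp\Big(\frac{N_m}N\,C\kappa e^{4C\kappa}\Big)-1 .$$
Because $\kappa\ge1$, this is at most $\varepsilon^2/4$ when $N\ge N_me^{C_\varepsilon\kappa}$ and $C_\varepsilon$ is large. Lemmas 3 and 13 now give $\Gamma_m(N)\le\varepsilon$.

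**The case $m>\sqrt K$.** Use order $\lfloor\sqrt K\rfloor$. Then $1\le\kappa\le2$, so the previous case and (5) show that $O(K)$ samples suffice.

**The case $m=1$.** Take $\mathrm V(\cdot\,|\,z)=\mathcal N(z,\sigma^2I_K)$ with $\sigma^2=\varepsilon/\sqrt K$. The relative entropy of $\mathrm Q$ with respect to $\mathrm P$ is at most $K\sigma^4/4$, so Pinsker's inequality gives $\mathrm{TV}(\mathrm P,\mathrm Q)\le\varepsilon/2$. With probability tending to one,
$$\log\Lambda\le\frac K2\log(1+\sigma^{-2})+\frac{|z^*|^2}2\le\frac K4\log K+CK .$$
Theorem 5 finishes the proof. ∎

### B.3 Proof of Theorem 7: Lower Bounds

Fix any vicinal function, and draw $\theta$ from the prior of Lemma 14 with $\eta=\varepsilon/8$. It suffices to bound the average of (4) over this prior.

Put $y_n=z_n-\theta$. We describe sets in the centered variable $x=z-\theta$, and we write $x^*=z^*-\theta=w+\bar y$ and $x'=z'-\theta$. Let
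$$A_0=\big\{x:\big||x|^2-K\big|>C\sqrt K\big\}.$$
For large $C=C(\varepsilon)$, we have $\mathbb P\{x'\in A_0\}\le\varepsilon/4$. By Lemma 14 and Chebyshev's inequality, with probability at least $1-\varepsilon/4$,
$$\big||\bar y|^2-K/m\big|\le C\sqrt K/m\qquad\text{and}\qquad|\langle w,\bar y\rangle|\le C|w|/\sqrt m.\tag{7}$$

Each set used in (4) will contain $A_0$, so we need only handle outcomes where (7) holds and $x^*\notin A_0$. For large $K$, these outcomes satisfy $|w|\le4\sqrt K$, and hence
$$\langle x^*,\bar y\rangle\ge K/m-5C\sqrt{K/m}.\tag{8}$$
We use four tests.

**(a) A bound for every order.** Regard $\mathrm P_\nu$ as having order $N$, and apply the preceding discussion with $m=N$. Take
$$A=A_0\cup\{x:\langle x,\bar y\rangle\ge K/(2N)\}.$$
If $K/N\ge100C^2$, then (8) places $x^*$ in $A$. Since $\mathbb E\langle x',\bar y\rangle^2=K/N$, the ghost sample lies in the second set with probability at most $4N/K$. Thus $\Gamma_m(N)\ge1-\varepsilon$ whenever $N\le c_\varepsilon K$.

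This proves the case $m>\sqrt K$. By (5), it also covers $2\le m\le\sqrt K$ when $\kappa\le6C+1$.

**(b) The case $6C+1<\kappa\le m$.** Define
$$\xi_n(x)=\langle y_n,x\rangle/|x|,\qquad b=\kappa-6C-1>0,\qquad T(x)=\sum_{n=1}^N(\xi_n(x)-b)_+ .$$
Let $I$ be the set of parents. By (8) and $|x^*|\le\sqrt K+C$,
$$\sum_{i\in I}\xi_i(x^*)\ge\sqrt K-5C\sqrt m-C\ge m(\kappa-6C).$$
The parents therefore contribute at least $m$ to $T(x^*)$.

For a standard normal variable $\xi$, we have
$$\lambda:=\mathbb E(\xi-b)_+\le\tfrac12,\qquad\mathbb E(\xi-b)_+^2\le e^{-b^2/2}.$$
Given $\theta$, $I$, the parents and $x^*\ne0$, the other $N-m$ variables $\xi_n(x^*)$ are independent standard normals. All $N$ variables $\xi_n(x')$ are also independent standard normals.

Take $A=A_0\cup\{T\ge N\lambda+m/4\}$. On the outcomes under consideration, $x^*$ misses $A$ only if the contribution of the non-parents falls at least $m/4$ below its mean. By Chebyshev's inequality, this has probability at most $16Ne^{-b^2/2}/m^2$. The same bound holds for $\mathbb P\{T(x')\ge N\lambda+m/4\}$.

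Thus $\Gamma_m(N)\ge1-\varepsilon$ if $N\le\varepsilon m^2e^{b^2/2}/64$. Finally, (5) and $\kappa\le m$ give $b^2/2\ge\Delta-(6C+2)\kappa$, as required.

**(c) The case $2\le m<\kappa$.** For each $m$-element set $I$, let $\bar y_I$ be the mean of $y_I$. Let $\ell_I(x)$ be the density of $\mathcal N(\bar y_I,(1-1/m)I_K)$ relative to $\mathcal N(0,I_K)$. As in (6),
$$\log\ell_I(x)=m\Delta+\frac{2\langle x,\bar y_I\rangle-|x|^2/m-|\bar y_I|^2}{2(1-1/m)} .$$
For the actual parents, (7) and (8) give $\log\ell_I(x^*)\ge m\Delta-12C\sqrt K$.

Let $A$ be the union of $A_0$ and the set where some $I$ satisfies this inequality. By Markov's inequality, the ghost sample lies in the latter set with probability at most
$$N^me^{-m\Delta+12C\sqrt K}=\big(Ne^{-\Delta+12C\kappa}\big)^m .$$
Since $m^2\le e^{2\kappa}$, this is at most $\varepsilon/2$ when $N\le N_me^{-C_\varepsilon\kappa}$.

**(d) The case $m=1$.** Expanding $|x^*|^2=|w+\bar y|^2$ and using (7) gives $|w|^2-2C|w|\le2C\sqrt K$. Hence $|w|\le C'K^{1/4}$.

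Let $A$ be the union of $A_0$ and the $N$ balls of this radius centered at the points $y_n$. Bounding the Gaussian density by its maximum shows that a ball of radius $t$ has measure at most $(et^2/K)^{K/2}$. The balls have total measure at most $N(C'')^KK^{-K/4}$, which gives the claim. ∎

**Proof of Corollary 8:** For $2\le m\le\sqrt K$, we have $N_m=K\kappa^{-2}e^\Delta$. If $m\le(1-\delta)m_*$, then $\kappa^2/2\ge(1-\delta)^{-2}(a-1)\log K$. By (5), the lower bound of Theorem 7 applies for every fixed $\varepsilon$ and large $K$. It also applies for $m=1$.

At $m=\lceil(1+\delta)m_*\rceil$, (5) gives $\Delta\sim(1+\delta)^{-2}(a-1)\log K$, so the upper bound applies. Larger orders can use the same vicinal distribution. ∎

### B.4 Proof of Theorem 9

Use the notation of B.3 and the prior of Lemma 14 with $\eta=e^{-K}$. Put
$$A=\{|x|>2\sqrt K\}\ \cup\ \bigcup_\ell\big\{\langle x,\bar y_{I_\ell}\rangle\ge K/(4m)\big\}.$$
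For each $\ell$, the chi-square tail bound gives $K/(2m)\le|\bar y_{I_\ell}|^2\le2K/m$, except with probability $2e^{-cK}$. When this holds, the $\ell$th halfspace has Gaussian measure at most $e^{-K/(64m)}$. Hence
$$\mathbb E\,\mathrm P(A)\le CN^me^{-cK/m}.$$

Now fix $\ell$ and draw $z^*$ from $\mathrm V_\ell(\cdot\,|\,z_{I_\ell})$, without any selection. Suppose that the bounds on $|\bar y_{I_\ell}|$ hold and that $x^*\notin A$. Then
$$|w|\le4\sqrt K\qquad\text{and}\qquad\langle w,\bar y_{I_\ell}\rangle<-K/(4m).$$
By Lemma 14, this has probability at most $e^{-K/(512m)}+\eta$. Since every weight is at most one,
$$\mathbb E\,\mathrm P_\nu(A^c)\le\sum_\ell\mathbb E\,\mathrm V_\ell(A^c\,|\,z_{I_\ell})\le CN^me^{-cK/m}.$$
The result follows from $\mathrm{TV}(\mathrm P,\mathrm P_\nu)\ge\mathrm P_\nu(A)-\mathrm P(A)$. ∎

### B.5 Proof of Theorem 10

The unbiased kernels form a nonempty compact convex set, and $\mathsf I(p,W)$ is continuous and convex in $W$. Averaging over permutations therefore gives a symmetric minimizer.

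**Upper bound.** Apply this minimizer independently to each coordinate, so that $\mathrm Q=\mathrm P$. In one coordinate, let $X_1,\dots,X_m$ be the inputs and $Y$ the output. Independence gives
$$I(X_{j+1};Y\,|\,X_1,\dots,X_j)=I(X_{j+1};Y,X_1,\dots,X_j),$$
which is nondecreasing in $j$ by symmetry. The chain rule then yields
$$I(X_1,\dots,X_j;Y)\le\frac jm\,\mathsf I(p,W)\le jE_m .$$

Each $\log L_J$ is a sum of $K$ independent terms and has mean at most $|J|KE_m$. The second moments of the terms are bounded in terms of $|\mathcal A|$, because $t\log^2t$ is bounded on $(0,1]$. Chebyshev's inequality gives $\Lambda\le e^{K(E_m+\delta/2)}$ with probability tending to one, uniformly over $\mathcal P$. Apply Theorem 5.

**Lower bound.** By the minimax theorem, there is a finitely supported prior $\pi$ on $\Theta$ such that
$$\int\mathsf I(p,W)\,d\pi(p)\ge mE_m-\delta/4\qquad\text{for every unbiased }W.\tag{9}$$
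Unbiasedness is a system of affine equations in finitely many variables, so it is implied by unbiasedness on some finite subset of $\Theta$. We can give that subset a small positive mass when choosing $\pi$. Thus we may assume that every kernel that is unbiased on the support of $\pi$ is unbiased on $\Theta$.

Consider a distribution $\tau(p,\mathbf a,y)$ on $\operatorname{supp}\pi\times\mathcal A^m\times\mathcal A$, and the equations
$$\tau(p,\mathbf a)=\pi(p)p^m(\mathbf a),\qquad\tau(p,\mathbf a,y)=\pi(p\,|\,\mathbf a)\,\tau(\mathbf a,y),\qquad\tau(p,y)=\pi(p)p(y).\tag{10}$$
If all three hold, then $W(y\,|\,\mathbf a)=\tau(y\,|\,\mathbf a)$ is unbiased, and the left side of (9) equals $I_\tau(\mathbf a;y\,|\,p)$. By compactness and continuity, there is $\eta>0$ such that (10), with errors at most $\eta$ in each entry, implies
$$I_\tau(\mathbf a;y\,|\,p)\ge mE_m-\delta/2.\tag{11}$$

Draw $p_1,\dots,p_K$ independently from $\pi$, and apply an arbitrary vicinal function. Let $\tau$ be the empirical distribution, across coordinates, of the parameter, the parents' symbols and the symbol of $z^*$.

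The first equation of (10) holds within $\eta$ with probability tending to one, by the law of large numbers. So does the second, uniformly over vicinal functions. Indeed, given the parents and $z^*$, the parameters $p_k$ are independent, each with its posterior law given the parents' $k$th symbols.

Let $A$ contain every point $z$ for which one of the following holds:

- The empirical law of $(p_k,z^{(k)})$ violates the third equation of (10) by more than $\eta$.
- For some $m$-element set $I$, the empirical law of $(p_k,z_I^{(k)},z^{(k)})$ satisfies (11).

We have shown that $\mathbb P\{z^*\in A\}\to1$.

For the ghost sample, the first condition has probability tending to zero. Given the parameters and $z_I$, the probability of any particular joint empirical law $\tau$ is at most $e^{-KI_\tau(\mathbf a;y|p)}$, by the method of types (Csiszár and Körner, 2011, Chapter 2). There are $K^{O(1)}$ such laws. Consequently,
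$$\mathbb P\{z'\in A\}\le o(1)+K^{O(1)}N^me^{-K(mE_m-\delta/2)}=o(1)$$
when $N\le e^{K(E_m-\delta)}$. Inequality (4) completes the proof. ∎

### B.6 Proof of Theorem 11

**Part (i).** It suffices to obtain each of the rates $(\log\log N)^{-1/2}$ and $m^{-1/2}$.

For the first rate, we may assume that $N$ is large. Put $\eta^2=2C_0/\log\log N$. Sudakov's inequality gives an $\eta$-net with at most $\sqrt{\log N}$ elements. Partition $\mathcal Z$ so that each net function varies by at most $\eta$ on each cell. This needs at most $(3/\eta)^{\sqrt{\log N}}\le\sqrt N$ cells.

Let $\mathrm V(\cdot\,|\,z)$ be $\mathrm P_0$ conditioned on the cell of $z$. Then $\mathrm Q\le2\mathrm P_0$, and $\mathrm Q$ has the same cell masses as $\mathrm P$. Comparing $f$ with a net function gives $|\int f\,d(\mathrm P-\mathrm Q)|\le3\eta$. The expected $\ell_1$ error of the cell frequencies is at most $N^{-1/4}$. This proves the first rate.

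For the second rate, take the functions $g_i$ from Talagrand's theorem. Put
$$\tilde g_i=g_i\,\mathbf 1\Big\{|g_i|\le\frac{C_0\sqrt m}{\log(i+1)}\Big\},$$
and let $\hat g_i$ be the average of $\tilde g_i$ over $m$ samples. Since $\int g_i^2\,d\mathrm P\le2C_0^2/\log(i+1)$, the truncation changes the mean by at most $2C_0/\sqrt m$. For $t\ge6$, Bernstein's inequality gives
$$\mathbb P\big\{|\hat g_i-\mathbb E\hat g_i|>tC_0/\sqrt m\big\}\le2(i+1)^{-t/2}.$$
Summing over $i$ and integrating in $t$, we obtain
$$\mathbb E\sup_i\Big|\hat g_i-\int g_i\,d\mathrm P\Big|\le C/\sqrt m .$$

Let $\mathrm V(\cdot\,|\,z_1,\dots,z_m)$ minimize $\sup_i|\hat g_i-\int g_i\,d\mathrm P'|$ over $\mathrm P'\in\mathcal P$, to within $1/\sqrt m$. It can be chosen measurably from a countable set whose densities are $L^2(\mathrm P_0)$-dense in $\mathcal P$. By the triangle inequality, its expected uniform error on the $g_i$ is $O(m^{-1/2})$. The same bound holds on their closed symmetric convex hull, and hence on $\mathcal F$. Averaging in (1) cannot increase this expected error.

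**The class for parts (ii) and (iii).** Let $\mathrm P_0$ be the uniform product measure on $\{-1,1\}^{\mathbb N}$. For $j\ge2$, put
$$a_j=\frac1{200\sqrt{\log j}}<\frac1{160},\qquad f_j(z)=a_j\big(\tfrac12-z^{(j)}\big).$$
For an integer $r\ge1100$ and an $r$-element set $B\subset\{1,\dots,\lfloor e^r\rfloor\}$, let
$$H_B=\Big\{z:\sum_{j\in B}z^{(j)}\ge r/8\Big\}.$$
Let $\mathcal U_r$ be the family of unions of at most $e^{r/512}$ such sets. Define
$$\mathcal F_*=\{0\}\ \cup\ \{f_j:j\ge2\}\ \cup\ \big\{\tfrac1{256}-\mathbf 1_A:A\in\mathcal U_r,\ r\ge1100\big\}.$$

Hoeffding's inequality gives $\mathrm P_0(H_B)\le e^{-r/128}$. Hence every $A\in\mathcal U_r$ satisfies
$$\mathrm P_0(A)\le e^{-3r/512}\le1/512 .$$
Also, $\log|\mathcal U_r|\le Cr^2e^{r/512}$. The Gaussian maximal inequality now gives
$$\mathbb E\max_{A\in\mathcal U_r}|G(\mathbf 1_A)|\le Cre^{-r/512},$$
which is summable in $r$. A union bound shows that $\mathbb E\sup_j|G(f_j)|$ is finite as well. An absolute constant multiple of $\mathcal F_*$ is therefore admissible. We work with the unscaled class.

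Let $\mathrm P_j\in\mathcal P$ be $\mathrm P_0$ conditioned on $z^{(j)}=1$. Under $\mathrm P_j$, the function $f_j$ has risk $-a_j/2$, and every other member of $\mathcal F_*$ has nonnegative risk. It remains to show that VRM misses $f_j$.

**Most vicinities do not single out $j$.** Write $\mathrm P_\nu$ in the form (2), with deterministic weights in part (ii). Set $r=\lceil1100\,m\log N\rceil$ and
$$D=\begin{cases}32\cdot2^m\,r&\text{in part (ii)},\\ 32\,(2N)^m\,r&\text{in part (iii)}.\end{cases}$$
Then $N^m\le e^{r/512}$ and $D+1\le e^r$. Choose $j$ uniformly from $\{2,\dots,D+1\}$, and sample from $\mathrm P_j$.

Let $B_\ell$ be the set of coordinates in this range whose mean under $\mathrm V_\ell(\cdot\,|\,z_{I_\ell})$ is at least $1/4$. Call $\ell$ *wide* if $|B_\ell|\ge r$. Call it *lucky* if $|B_\ell|<r$ and $j\in B_\ell$. Since $\mathrm P_j^m\le2^m\mathrm P_0^m$, averaging over $j$ gives
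$$\mathbb P\{\ell\text{ is lucky}\}\le2^mr/D .$$

In part (ii), the weights are deterministic and sum to one. In part (iii), there are $N^m$ weights, each at most one. In both cases, the expected total weight of the lucky indices is at most $1/32$. Hence there is a fixed $j$ for which this weight is at most $1/16$ with probability at least $1/2$. We work on that event.

**Wide vicinities can be fitted.** Suppose that $f_j$ minimizes the vicinal risk to within $a_j/8$. Comparison with the zero function gives
$$\int z^{(j)}\,d\mathrm P_\nu\ge3/8 .$$
Indices that are neither wide nor lucky have mean below $1/4$ in this coordinate. The wide indices must therefore have total weight at least $3/8-1/4-1/16=1/16$.

For each wide $\ell$, choose an $r$-element set $B\subset B_\ell$. Under $\mathrm V_\ell$, the average of these coordinates has mean at least $1/4$ and is at most one. Hence $\mathrm V_\ell(H_B\,|\,z_{I_\ell})\ge1/8$.

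The union $A$ of the chosen sets belongs to $\mathcal U_r$ and satisfies $\mathrm P_\nu(A)\ge1/128$. Consequently,
$$\mathrm R_\nu\big(\tfrac1{256}-\mathbf 1_A\big)\le-\frac1{256}<-\frac{a_j}2-\frac{a_j}8\le\mathrm R_\nu f_j-\frac{a_j}8,$$
which is a contradiction.

Every function that minimizes the vicinal risk to within $a_{D+1}/8$ thus has excess risk at least $a_{D+1}/2$. Finally, $\log(D+1)\le C(m+\log\log N)$ in part (ii), and $\log(D+1)\le Cm\log N$ in part (iii). This proves both statements. ∎

For Remark 12, take $a_j=1/(200\log(j+1))$ instead. Then $G(f_j)\to0$ and $\max_{A\in\mathcal U_r}|G(\mathbf 1_A)|\to0$ almost surely. The closure of the class in $L^2(\mathrm P_0)$ is compact, and its only accumulation points are the constants $0$ and $1/256$. So $G$ is bounded and uniformly continuous on it. The argument above applies unchanged.
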